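# Conformal Risk Control without Monotonicity or Independence: The Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal risk control (CRC) is a deterministic, permutation-invariant rule that keeps the expected loss below a level $\alpha$ for exchangeable data and monotone losses. For non-monotone losses on a grid of $m$ parameters, a vanishing correction is known to restore control when the data are i.i.d. We show that under exchangeability alone the worst-case risk of CRC is essentially $\min\{1,(m-1)\alpha\}$, however large the calibration sample.

We then determine what the best rule can do. There is a deterministic, permutation-invariant rule whose prediction sets are never larger than those of CRC and whose risk is at most $2\alpha$ plus an explicit vanishing remainder. This holds for all bounded losses and all exchangeable laws under which the target is attainable. No deterministic, permutation-invariant rule achieves a constant below $2$. With $r$ equally likely random seeds, the sharp constant is $1+1/r$. The remainder depends on $m$ only logarithmically for losses obtained by thresholding scores, and it does not depend on the grid for Lipschitz losses. The proof rests on a general derandomization theorem for leave-one-out risk.

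## 1. Introduction

Predictions that inform consequential decisions need error guarantees that do not depend on the model being correct. Conformal risk control (CRC) provides such guarantees for a loss chosen by the user (Angelopoulos et al., 2024). It needs only exchangeability, so it also covers sampling without replacement and models fitted symmetrically to calibration and test covariates. Its output depends on the calibration set alone and cannot be changed by reordering the data or redrawing a seed.

We first recall the setting. Let $(X_i,Y_i)$, $1\le i\le n+1$, be exchangeable, and put $N=n+1$. The first $n$ points are used for calibration. The prediction sets $\mathcal C(x;\lambda)$ increase with $\lambda\in\Lambda=\{\lambda_1<\dots<\lambda_m\}$, and the losses $L_i(\lambda)=\ell(X_i,Y_i;\lambda)$ are scaled to lie in $[0,1]$. With $\hat R_k=k^{-1}\sum_{i\le k}L_i$, CRC selects

$$
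\hat\lambda_{\rm CRC}(\alpha)=\min\Big\{\lambda\in\Lambda:\ \frac{n\hat R_n(\lambda)+1}{n+1}\le\alpha\Big\},\qquad \min\varnothing=\lambda_m .
$$

If each $L_i$ is non-increasing and $L_i(\lambda_m)\le\alpha$, its risk $\mathbb E[L_{n+1}(\hat\lambda_{\rm CRC}(\alpha))]$ is at most $\alpha$.

Many useful losses, such as false discovery proportions and detection losses, are not monotone. Aldirawi, Li and Guo (2026) showed that the risk of CRC is then at most $\alpha+D(m,n)$, where $D(m,n)\asymp\sqrt{\log(m)/n}$. Their work leaves two questions open. The upper bound assumes i.i.d. data, so it does not say what is possible under exchangeability. The lower bound concerns the CRC rule only, so it does not say what other rules can achieve.

We answer both questions for deterministic, permutation-invariant rules. Let $\mathcal P_\alpha$ be the class of exchangeable laws under which the target is attainable, in the sense that $\min_\lambda\hat R_{n+1}(\lambda)\le\alpha$ almost surely. For $1/N\le\alpha\le1/2$ and $m\ge2$, we prove

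$$
2\alpha-\frac2N\ \le\ \inf_{\hat\lambda}\ \sup_{\mathcal P_\alpha}\ \mathbb E[L_{n+1}(\hat\lambda)]\ \le\ 2\alpha+C\Big(\frac{m\log N}{N}\Big)^{1/3}, \tag{1.1}
$$

where $C$ is a universal constant. The upper bound holds for a rule that is never more conservative than CRC.

**Contributions.**

1. We show that under exchangeability no vanishing correction makes CRC valid for non-monotone losses.
2. We construct a rule that reduces the worst-case inflation factor from $m-1$ to $2$, and to $1+1/r$ with $r$ seeds. The same rule has factor $1$ for i.i.d. data.
3. We prove that these factors are optimal over all rules with the same number of seeds.
4. We obtain smaller remainders for step losses and for Lipschitz losses, including continuous parameter sets.
5. We prove a derandomization theorem for arbitrary randomized procedures on a finite data space.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 states the main results. Section 4 treats structured losses, Section 5 compares methods, and Section 6 gives the derandomization theorem. Section 7 concludes. Proofs are in the supplementary material.

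## 2. Related Work

Angelopoulos et al. (2024) showed that CRC can fail without monotonicity and proposed monotonizing the loss or the empirical risk. Learn-then-test (Angelopoulos et al., 2025) gives high-probability control of general losses for i.i.d. data. Angelopoulos (2026) and Prinster et al. (2026) give bounds under exchangeability in terms of a stability constant, which must be bounded by further assumptions or estimated. Bai and Ramdas (2026) characterize validity through leave-one-out losses and use this to improve a valid rule pointwise. Aldirawi and Guo (2026) prove lower bounds for deterministic, permutation-invariant rules in group-conditional CRC, where the obstruction is the discreteness of ranks.

Randomization is a standard way to stabilize a selection (Shalev-Shwartz et al., 2010), and Hegazy et al. (2025) use it to select among conformal sets. The randomized rule from which we start adapts the exponential mechanism and the sparse vector technique (see Dwork and Roth, 2014). Our factor of two resembles that of the jackknife+ (Barber et al., 2021), which concerns the coverage of one procedure and has a different proof. Our lower bound develops the familiar failure of leave-one-out validation for the majority classifier (Kohavi, 1995).

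The upper bound uses the counting argument of Beck and Fiala (1981), in the one-sided form of Karp et al. (1987). The closest technical result is due to Bansal (2019), who combines such rounding with Bernstein-type concentration for further linear constraints. Our problem has too many constraints for a union bound. We instead minimize an exponential potential, as in Levy, Ramadas and Rothvoss (2017), and index it by clusters of constraints, in the spirit of Beck (1991). Larsen, Montasser and Zhivotovskiy (2024) connect discrepancy with a different derandomization problem, in multi-distribution learning.

## 3. Main Results

A *symmetric selector* is a measurable, permutation-invariant map from calibration sets to $\Lambda$. An *$r$-seed selector* is a list of $r$ symmetric selectors, one of which is chosen uniformly and independently of the data. Thus $r=1$ is the deterministic case.

A selector is *$\alpha$-efficient* if $\hat\lambda\le\hat\lambda_{\rm CRC}(\alpha)$ for every calibration set and every seed. Its prediction sets are then always contained in those of CRC.

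Write $\hat\lambda_{-i}$ for the selector applied to all points except the $i$th. Exchangeability and symmetry give

$$
\mathbb E[L_{n+1}(\hat\lambda)]=\mathbb E\Big[\frac1N\sum_{i=1}^NL_i(\hat\lambda_{-i})\Big]. \tag{3.1}
$$

A uniformly random ordering of $N$ fixed points is exchangeable. Hence the worst-case risk equals the worst-case leave-one-out risk (see also Bai and Ramdas, 2026, Lemma 3.1).

### 3.1 Counterexample Analysis

**Proposition 1 (CRC under exchangeability).** *Let $1/N\le\alpha\le1$. The supremum of the risk of $\hat\lambda_{\rm CRC}(\alpha)$ over exchangeable losses with $L_i(\lambda_m)=0$ lies between*

$$
\min\{1,(m-1)\lfloor N\alpha\rfloor/N\}\qquad\text{and}\qquad\min\{1,(m-1)\alpha\}.
$$

For example, take $m=100$, $n=10{,}000$ and target level $0.1$. The i.i.d. correction prescribes running CRC at level about $0.082$. Under exchangeability, that procedure can have risk $1$. To make CRC itself valid, its level must be divided by about $m-1$.

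### 3.2 Main Result for Exchangeable Non-Monotone Losses

Let $\mathcal L\subseteq[0,1]^\Lambda$ be a known class containing every possible loss vector. One may always take $\mathcal L=[0,1]^\Lambda$. Fix $\xi\ge0$ and a set $\mathcal Z\subset[0,1]^\Lambda$ of $T<\infty$ vectors such that every $L\in\mathcal L$ satisfies $z\le L\le z+\xi$ for some $z\in\mathcal Z$. Define

$$
\eta=\sqrt{\frac{\log(mN)}N},\qquad
\rho=\min\Big\{\frac{T}{rN},\ 8\Big(\frac{1+4r^{-1}\log(2T)}{N}\Big)^{1/3}\Big\},\qquad
\varepsilon=\xi+6\eta+\rho . \tag{3.2}
$$

**Theorem 1 (Risk control under exchangeability).** *For all $n,m,r\ge1$ and $\alpha\ge0$, there is an $\alpha$-efficient $r$-seed selector $\hat\lambda$ with the following properties.*

*(a) For every exchangeable law of losses in $\mathcal L$,*

$$
\mathbb E[L_{n+1}(\hat\lambda)]\le\Big(1+\frac1r\Big)\,\mathbb E\Big[\max\Big\{\alpha,\ \min_{\lambda}\hat R_{n+1}(\lambda)\Big\}\Big]+\varepsilon .
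$$

*In particular, the risk is at most $(1+1/r)\alpha+\varepsilon$ on $\mathcal P_\alpha$.*

*(b) If the losses are i.i.d. and $\min_\lambda\mathbb E[L_1(\lambda)]\le\alpha$, the risk is at most $\alpha+\xi+4\eta$.*

We call this selector CRC-R, because it is obtained by rounding a randomized rule. Since $\varepsilon$ does not depend on $\alpha$, adjusting the level gives exact control.

**Corollary 1 (Exact control).** *Suppose that $\alpha'=(\alpha-\varepsilon)/(1+1/r)\ge0$. Then CRC-R at level $\alpha'$ is $\alpha'$-efficient and has risk at most $\alpha$ under every law in $\mathcal P_{\alpha'}$.*

**Implications and interpretation.** The class $\mathcal P_\alpha$ contains every exchangeable law satisfying the usual endpoint condition $L_i(\lambda_m)\le\alpha$. The theorem does not require a safe parameter to be known in advance.

For unrestricted losses, take $\xi=1/N$ and $\mathcal Z=\{0,1/N,\dots,n/N\}^\Lambda$. Then $T=N^m$, and since risks never exceed $1$, the remainder may be replaced by $C(m\log N/N)^{1/3}$. This is the upper bound in (1.1).

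The number of seeds also has a deterministic reading. If $r$ parameters are deployed in equal proportions, their average risk obeys the bound with factor $1+1/r$.

### 3.3 Sharpness over All Selection Rules

**Theorem 2 (Lower bounds).** *Let $0<\alpha\le1/2$ and $N\alpha\ge1$, and suppose that every vector in $\{0,1\}^\Lambda$ can occur as a loss vector.*

*(a) Let $m\ge3$. Every $\alpha$-efficient $r$-seed selector has risk at least $(1+1/r)\alpha-3/N$ under some exchangeable law with $L_i(\lambda_m)=0$.*

*(b) Let $m\ge2$. Every deterministic symmetric selector has risk at least $2\alpha-2/N$ under some law in $\mathcal P_\alpha$.*

*(c) Fix $m\ge2$ and $r$. Let $\hat\lambda_n$ be $r$-seed selectors such that $\mathbb P(\hat\lambda_n=\lambda_1)\to1$ under every i.i.d. law with $\max_\lambda\mathbb E[L_1(\lambda)]<\alpha$. Then*

$$
\liminf_{n\to\infty}\ \sup\ \mathbb E[L_{n+1}(\hat\lambda_n)]\ge(1+1/r)\alpha,
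$$

*where the supremum is over exchangeable laws with $\hat R_{n+1}(\lambda_m)\le\alpha$ almost surely.*

Part (a) shows that the factors in Theorem 1 and Corollary 1 are optimal. Thus $b$ random bits give exactly the factor $1+2^{-b}$. Part (b) needs no efficiency assumption and completes (1.1). Part (c) asks only that the selector eventually choose the smallest set when every parameter is safe.

**Remark 1 (Ties).** Parts (a) and (b) persist if the observations are pairwise distinct and the selector can read an additional real-valued covariate. The proof is in Section C.3.

**Remark 2 (The role of efficiency).** When $L_i(\lambda_m)=0$, a rule can avoid the factor by giving up on some datasets. It finds the first $\lambda$ with $n\hat R_n(\lambda)\le N\alpha$, returns it if also $n\hat R_n(\lambda)+1\le N\alpha$, and otherwise returns $\lambda_m$. Any output other than $\lambda_m$ is the first parameter with $\hat R_{n+1}\le\alpha$, so the risk is at most $\alpha$. However, this rule can return the largest set even when a much smaller one has zero loss. Efficiency excludes that behavior.

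## 4. Improved Remainders under Structured Losses

The bound on $\rho$ grows only with $\log T$. This gives much smaller remainders for common loss classes.

**Proposition 2 (Step and Lipschitz losses).** *There is a universal constant $C$ for which the following hold.*

*(a) If every loss vector changes value at most $J\ge1$ times along the grid, Theorem 1(a) holds with remainder $C(J\log(mN)/N)^{1/3}$.*

*(b) Let $\Lambda\subseteq[0,1]$ be compact, and let every loss be $K$-Lipschitz in $\lambda$, where $K\ge1$. Then an $\alpha$-efficient $r$-seed selector satisfies the bound in Theorem 1(a) with remainder $C(K\log N/N)^{1/4}$.*

Part (a) covers every loss of a set obtained by thresholding $J$ scores. Examples are multilabel classification with $J$ labels, detection with at most $J$ candidate boxes, and selective classification. For fixed $J$, the remainder vanishes when $\log m=o(n)$, the same regime as in the i.i.d. theory.

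Neither assumption removes the factor $1+1/r$. The losses used for Theorem 2(a) change value at most twice, and Section C.3 gives a Lipschitz version on $[0,1]$.

## 5. Comparison with Existing Methods

Table 1 gives the worst-case risk as $n\to\infty$ for fixed $m\ge3$, $\alpha\le1/2$ and $L_i(\lambda_m)=0$.

| Rule at level $\alpha$ | Worst-case risk | $\alpha$-efficient |
|---|---|---|
| CRC | $\min\{1,(m-1)\alpha\}$ | yes |
| Loss monotonization | at most $\alpha$ | no |
| CRC-R, deterministic | $2\alpha$ | yes |
| CRC-R, $r$ seeds | $(1+1/r)\alpha$ | yes |

*Table 1. Risk under exchangeability for non-monotone losses.*

**Monotonization.** Both monotonization methods take a supremum over larger parameters. If the loss equals $1$ at $\lambda_{m-1}$ and $0$ elsewhere, they return $\lambda_m$ although $\lambda_1$ has zero loss. They are therefore not $\beta$-efficient for any $\beta\ge1/N$. Corollary 1 gives exact validity together with efficiency at a level close to $\alpha/2$.

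**Stability.** Angelopoulos (2026, Theorem 1) bounds the risk of a symmetric rule by the risk of a reference rule plus a stability constant. Take a reference rule with risk at most $\alpha$. By Theorem 2(a), a deterministic $\alpha$-efficient rule cannot have a distribution-free stability constant below $\alpha-3/N$. Some assumption on the loss or the law is thus necessary for the stability correction to vanish.

## 6. Extension to General Randomized Procedures

Theorem 1 follows from a result that needs no order on $\Lambda$. Let $\mathcal Z$ be a set of $T$ points, let $\Lambda$ be finite, and let $\ell:\mathcal Z\times\Lambda\to[0,1]$.

A *sample* $h$ is a multiset of $n$ points of $\mathcal Z$, and a *bag* $g$ is a multiset of $N$ points. We write $h\prec g$ if $g=h+z$ for some $z$. For a multiset $f$, let $f_z$ be the multiplicity of $z$, and let $S_f(\lambda)=\sum_zf_z\ell(z,\lambda)$.

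A *randomized rule* $q$ assigns a distribution $q_h$ on $\Lambda$ to each sample $h$. This includes order-dependent procedures, because shuffling the input does not change the risk under exchangeability. Define the leave-one-out risk and the largest training loss by

$$
\mathcal R_q(g)=\frac1N\sum_{z:\,g_z>0}g_z\sum_\lambda q_{g-z}(\lambda)\,\ell(z,\lambda),\qquad
\tau_q(g)=\frac1N\max_{h\prec g}\ \max_{\lambda:\,q_h(\lambda)>0}S_h(\lambda).
$$

**Theorem 3 (Derandomization).** *For every randomized rule $q$ and every $r\ge1$, there is an $r$-seed selector $A=(A_1,\dots,A_r)$ such that $q_h(A_s(h))>0$ for all $h$ and $s$, and*

$$
\mathcal R_A(g)\le\mathcal R_q(g)+\frac{\tau_q(g)}r+\rho\qquad\text{for every bag }g,
$$

*where $\rho$ is given by (3.2).*

The training loss appears for the following reason. Assigning $\lambda$ to a sample $h$ adds $(h_z+1)\ell(z,\lambda)$ to the total leave-one-out loss of the bag $h+z$. The terms $h_z\ell(z,\lambda)$ sum over $z$ to $S_h(\lambda)$. The training loss is therefore a column sum of the constraint matrix, which is the quantity that governs Beck–Fiala rounding.

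The remaining terms $\ell(z,\lambda)$ can sum to $T$, which is exponential in $m$ in our application. Most of the proof is devoted to reducing this dependence to $\log T$. The next result shows that the conclusion can fail once $\log T$ is of order $n$.

**Proposition 3 (Limit of derandomization).** *Let $Q\ge2$ be an integer and let $T>n+NQ^N\log Q$. There are $\Lambda$, $\ell$ and $q$, with $\tau_q\equiv0$ and $\mathcal R_q\le1/Q$, such that every deterministic selector $A$ supported by $q$ has $\mathcal R_A(g)=1$ for some bag $g$.*

## 7. Conclusion

Under exchangeability, dropping monotonicity costs deterministic, permutation-invariant risk control a factor of two. The factor does not grow with the grid, is attained without enlarging the prediction sets of CRC, and cannot be reduced. With $r$ seeds it becomes $1+1/r$.

Two limitations remain. First, CRC-R is defined by an optimization over all possible samples, and its remainder is small only for large $n$. The results establish what is attainable, but do not give a practical algorithm. Second, for unrestricted losses our remainder vanishes when $m\log n=o(n)$. We do not know whether $\log m=o(n)$ suffices, or whether the exponent $1/3$ can be improved.

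## References

Aldirawi, T. and Guo, W. (2026). Group-conditional conformal risk control: Exact guarantees, limits, and overlapping extensions. arXiv:2611.10472.

Aldirawi, T., Li, Y. and Guo, W. (2026). Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502.

Angelopoulos, A. N. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.

Angelopoulos, A. N., Bates, S., Candès, E. J., Jordan, M. I. and Lei, L. (2025). Learn then test: Calibrating predictive algorithms to achieve risk control. *Ann. Appl. Stat.* 19.

Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024). Conformal risk control. *ICLR*.

Bai, T. and Ramdas, A. (2026). A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.

Bansal, N. (2019). On a generalization of iterated and randomized rounding. *STOC*.

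Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.

Beck, J. (1991). An algorithmic approach to the Lovász local lemma I. *Random Structures Algorithms* 2.

Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9.

Hegazy, M., Aolaritei, L., Jordan, M. I. and Dieuleveut, A. (2025). Valid selection among conformal sets. arXiv:2506.20173.

Karp, R. M., Leighton, F. T., Rivest, R. L., Thompson, C. D., Vazirani, U. V. and Vazirani, V. V. (1987). Global wire routing in two-dimensional arrays. *Algorithmica* 2.

Kohavi, R. (1995). A study of cross-validation and bootstrap for accuracy estimation and model selection. *IJCAI*.

Larsen, K. G., Montasser, O. and Zhivotovskiy, N. (2024). Derandomizing multi-distribution learning. arXiv:2409.17567.

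Levy, A., Ramadas, H. and Rothvoss, T. (2017). Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*.

Prinster, D., Fannjiang, C., Park, J. W., Cho, K., Liu, A., Saria, S. and Stanton, S. (2026). Conformal policy control. *ICML*. arXiv:2603.02196.

Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* 11.

---

# Supplementary Material

Section A treats the counterexample, Section B gives three lemmas, and Section C proves the main results.

## A. Proof of Proposition 1

Any parameter other than $\lambda_m$ selected by CRC has $\hat R_{n+1}\le\alpha$. Hence

$$
L_{n+1}(\hat\lambda_{\rm CRC}(\alpha))\le\sum_{j<m}L_{n+1}(\lambda_j)\,\mathbf 1\{\hat R_{n+1}(\lambda_j)\le\alpha\}.
$$

By exchangeability, each summand has expectation at most $\alpha$. This gives the upper bound.

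For the lower bound, let $k=\lfloor N\alpha\rfloor$. Choose $k$-element sets $E_1,\dots,E_{m-1}\subseteq\{1,\dots,N\}$ whose union has $\min\{N,(m-1)k\}$ elements. Give point $i$ the loss $\mathbf 1\{i\in E_j\}$ at $\lambda_j$ for $j<m$, and loss $0$ at $\lambda_m$. Order the points uniformly at random.

When $i$ is the test point, $\lambda_j$ is feasible for CRC exactly when $k-\mathbf 1\{i\in E_j\}+1\le N\alpha$. This is equivalent to $i\in E_j$. Every test point in the union therefore incurs loss $1$. ∎

## B. Lemmas

### B.1 A stable randomized rule

Here $\mathcal Z\subset[0,1]^\Lambda$ and $\ell(z,\lambda)=z(\lambda)$. For a multiset $f$, put $M_f=\max\{N\alpha,\min_\lambda S_f(\lambda)\}$.

**Lemma S1.** *There is a randomized rule $q$ such that, for all samples $h$ and bags $g$:*

1. *if $S_h(\lambda_k)\le N\alpha$, then $q_h$ is supported on $\{\lambda_1,\dots,\lambda_k\}$;*
2. *if $q_h(\lambda)>0$, then $S_h(\lambda)\le M_h+N\eta$;*
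3. *$\mathcal R_q(g)\le M_g/N+5\eta$.*

*Proof.* For a sample or bag $f$, let $w_j=\exp\{-\eta(S_f(\lambda_j)-N\alpha)\}$ and $W_j=\sum_{i\le j}w_i$, with $W_0=0$. Set

$$
p_f(\lambda_j)=\min\{w_j,(1-W_{j-1})_+\}+(1-W_m)_+\frac{w_j}{W_m}.
$$

The first terms sum to $\min\{1,W_m\}$, so $p_f$ is a probability vector. If $S_f(\lambda_k)\le N\alpha$, then $W_k\ge1$, and $p_f$ vanishes beyond $\lambda_k$.

If $W_m\ge1$, then $p_f(\lambda_j)\le w_j$. If $W_m<1$, then $p_f(\lambda_j)=w_j/W_m\le w_j/\max_iw_i$. In both cases,

$$
p_f(\lambda)\le\exp\{-\eta(S_f(\lambda)-M_f)\}.
$$

The set $I_f=\{\lambda:S_f(\lambda)>M_f+N\eta\}$ thus has $p_f$-mass at most $me^{-N\eta^2}=1/N$.

Define $q_h$ from $p_h$ by moving the mass of $I_h$ to the first $\lambda$ with $S_h(\lambda)\le M_h$. Properties 1 and 2 follow.

For property 3 we may assume $\eta\le1$. Passing from $g$ to a sample $h\prec g$ multiplies each $w_j$ by a factor in $[1,e^\eta]$. In particular no $W_j$ decreases, so $p_h\le e^\eta p_g$. Therefore $\mathcal R_q(g)\le e^\eta\mu+1/N$, where

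$$
\mu=\frac1N\sum_\lambda p_g(\lambda)S_g(\lambda)\le\min\Big\{1,\ \frac{M_g}N+\eta+\frac1N\Big\}.
$$

Since $e^\eta\mu\le\mu+2\eta$ and $1/N\le\eta$, property 3 follows. ∎

### B.2 Counting constraints

Work in the setting of Theorem 3. Let $V$ be the set of *variables* $v=(h,s,\lambda)$ with $1\le s\le r$ and $q_h(\lambda)>0$. The variables with a common pair $(h,s)$ form a *block*.

Let $\mathcal Q$ be the set of $x\in[0,1]^V$ whose coordinates sum to $1$ on every block, and define $x^0\in\mathcal Q$ by $x^0_v=q_h(\lambda)$. The integral points of $\mathcal Q$ are the $r$-seed selectors supported by $q$.

A *completion* of $x\in\mathcal Q$ is an integral $y\in\mathcal Q$ whose support lies in that of $x$. Let $V(x)=\{v:0<x_v<1\}$ and $k=|V(x)|$. Every completion agrees with $x$ outside $V(x)$.

Let $U(x)$ be the space of vectors supported on $V(x)$ that sum to zero on every block. A block that meets $V(x)$ does so in at least two variables, whose values sum to $1$. Hence

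$$
d:=\dim U(x)=\sum_{v\in V(x)}(1-x_v)\ge k/2. \tag{S.1}
$$

We use two elementary facts.

* **(F1)** If $u\in U(x)$ and $|\epsilon|$ is small, then $x+\epsilon u$ lies in $\mathcal Q$ and has the same completions as $x$.
* **(F2)** The set of $x$ all of whose completions have a given property is closed. Indeed, a completion of $x$ is a completion of every sufficiently close point of $\mathcal Q$.

Let $a_g\in[0,\infty)^V$ and $b_g\ge0$ be indexed by bags and satisfy

$$
\sum_{g'}a_{g'v}\le b_g\qquad\text{whenever }a_{gv}>0. \tag{S.2}
$$

Fix $\gamma\ge0$. Call $g$ *$a$-settled* at $x$ if $\langle a_g,y-x^0\rangle\le(1+\gamma)b_g$ for every completion $y$ of $x$. Let $\mathcal K_a$ be the set of $x\in\mathcal Q$ at which each bag is $a$-settled or satisfies $\langle a_g,x-x^0\rangle=0$. This set contains $x^0$ and is compact by (F2).

**Lemma S2.** *If $x\in\mathcal K_a$ is not integral, then fewer than $d/(1+\gamma)$ bags fail to be $a$-settled at $x$.*

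*Proof.* Suppose that $g$ is not $a$-settled. Then $a_g\ne0$, so $b_g>0$. Also $\langle a_g,x-x^0\rangle=0$, so some completion $y$ satisfies

$$
(1+\gamma)b_g<\langle a_g,y-x\rangle\le\sum_{v\in V(x)}a_{gv}(1-x_v).
$$

Divide by $b_g$ and sum over all such $g$. By (S.2), $\sum_{g:\,b_g>0}a_{gv}/b_g\le1$ for each $v$, so the right sides sum to at most $d$. If there is no such $g$, the claim holds because $d>0$. ∎

### B.3 A switching lemma

Take three observations $z_0,z_1,z_2$ with binary losses. The loss of $z_0$ is identically zero. The loss of $z_1$ is $1$ at $\lambda_1$ and $0$ elsewhere. The loss of $z_2$ is $0$ at $\lambda_1$, and its other values are specified in Section C.3. Write $[i,j]$ for the sample or bag with $i$ copies of $z_1$, $j$ copies of $z_2$, and all other points equal to $z_0$.

**Lemma S3.** *Let $i+j\le n$. Suppose that every seed selects $\lambda_1$ on the sample $[i,j]$. Suppose also that on each sample $[i+l,j-l]$, $0\le l\le j$, every seed selects either $\lambda_1$ or a parameter at which $z_2$ has loss $1$. Then some bag $[i+l+1,j-l]$, $0\le l\le j$, has leave-one-out risk at least $(i+1+j/r)/N$.*

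*Proof.* Take the largest $l\le j$ such that every seed selects $\lambda_1$ on $[i+l,j-l]$, and consider the bag $[i+l+1,j-l]$. Leaving out a copy of $z_1$ gives loss $1$ for every seed.

If $l<j$, leaving out a copy of $z_2$ gives the sample $[i+l+1,j-l-1]$. By maximality of $l$, at least one seed then incurs loss $1$. The total loss, averaged over seeds, is at least $i+l+1+(j-l)/r\ge i+1+j/r$. ∎

## C. Proofs

### C.1 Proof of Theorem 3

We prove the bound separately for the two terms defining $\rho$. For $v=(h,s,\lambda)$, the coefficients indexed by $(g,v)$ below are zero unless $g=h+z$ for some $z$.

**The remainder $T/(rN)$.** Put $a_{gv}=(h_z+1)\ell(z,\lambda)$, $b_g=N\tau_q(g)+T$ and $\gamma=0$. The column sum of $v$ is at most $S_h(\lambda)+T$, so (S.2) holds.

Let $x$ maximize $\|x\|^2$ on $\mathcal K_a$. If $x$ is not integral, Lemma S2 gives a nonzero $u\in U(x)$ orthogonal to $a_g$ for every bag that is not $a$-settled. By (F1), $x\pm\epsilon u\in\mathcal K_a$ for small $\epsilon$, which contradicts strict convexity.

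Thus $x$ is integral and defines a selector $A$. Since $x$ is its own completion,

$$
rN\{\mathcal R_A(g)-\mathcal R_q(g)\}=\langle a_g,x-x^0\rangle\le N\tau_q(g)+T .
$$

**The logarithmic remainder.** Let $H=\log(2T)$ and $\delta=\{(1+4H/r)/N\}^{1/3}$. We may assume $\delta\le1/8$, since otherwise any completion of $x^0$ satisfies the bound. Set

$$
\gamma=\frac{2\delta}{1-2\delta},\qquad t=4H+r\delta^2,\qquad K_1=\lceil\delta^2N\rceil,\qquad K_2=\lceil K_1/\delta\rceil .
$$

Because $\delta^3N\ge1$,

$$
K_1K_2\ge N,\qquad K_1/K_2\le\delta,\qquad K_2\le\delta N(1+\delta+\delta^2). \tag{S.3}
$$

**Step 1: Splitting the constraints.** Now put

$$
a_{gv}=h_z\,\ell(z,\lambda),\qquad c_{gv}=\ell(z,\lambda),\qquad b_g=N\tau_q(g).
$$

The column sum $\sum_ga_{gv}$ equals $S_h(\lambda)$, so (S.2) holds. If $x$ is integral and defines $A$, then

$$
rN\{\mathcal R_A(g)-\mathcal R_q(g)\}=\langle a_g+c_g,\,x-x^0\rangle. \tag{S.4}
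$$

Define

$$
\phi_v(w)=\delta^2(w-x_v^0)-\delta^3w^2,\qquad Y_g(x)=\sum_vc_{gv}\phi_v(x_v).
$$

On $[0,1]$ we have $0\le\phi_v'\le\delta^2$ and $\phi_v''=-2\delta^3$. Hence $Y_g$ is concave. Also $\phi_v(x^0_v)\le0$, so $Y_g(x^0)\le0$.

Each sample has $r$ blocks, which gives two further facts.

* **(F3)** The variables of one sample contribute at most $r\delta^2$ to $Y_g(x)$, because $\phi_v(w)\le\delta^2w$.
* **(F4)** Passing from $x$ to a completion raises this contribution by at most $r\delta^2$, because at most one variable increases in each block.

Call $g$ *$c$-settled* at $x$ if $Y_g(y)\le t+2K_2r\delta^2$ for every completion $y$ of $x$. Let $\mathcal K$ be the set of $x\in\mathcal K_a$ at which each bag is $c$-settled or satisfies $Y_g(x)\le t$. This set contains $x^0$ and is compact by (F2).

**Step 2: The potential.** A *cluster* $F$ consists of a bag $g$, called its center, a set of $K_2$ distinct points $z$ occurring in $g$, and, for each such $z$, a set of $K_1$ points $z'\ne z$. Its *members* are the $K_1K_2$ distinct bags $g-z+z'$. By (S.3), the number of clusters is at most

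$$
T^N\,2^N\,T^{K_1K_2}\le(2T^2)^{K_1K_2}.
$$

A member $g-z+z'$ shares exactly one sample with the center, namely $g-z$. Any other sample of this member has the form $h=g-z+z'-z''$ with $z'\notin\{z,z''\}$. The difference $h-g$ determines $z'$ and leaves at most two possibilities for $z$. So a sample $h\not\prec g$ lies in at most two members.

For $v=(h,s,\lambda)$, define

$$
\omega_{Fv}=\frac12\,\mathbf 1\{h\not\prec g\}\sum_{g'\text{ member of }F}c_{g'v}.
$$

The preceding paragraph shows that $0\le\omega_{Fv}\le1$. Let

$$
e_F(x)=\exp\Big\{\sum_v\omega_{Fv}\phi_v(x_v)\Big\},\qquad\Psi(x)=\sum_Fe_F(x)-\frac{\|x\|^2}{|V|}.
$$

From now on, $x$ is a minimizer of $\Psi$ on $\mathcal K$. Since $e_F(x^0)\le1$ and $\Psi(x)\le\Psi(x^0)$, every cluster satisfies

$$
e_F(x)\le(2T^2)^{K_1K_2}+1<(4T^2)^{K_1K_2}=e^{2HK_1K_2}. \tag{S.5}
$$

**Step 3: Few constraints are tight.** Call a bag *hot* if $Y_g(x)\ge t$. If all members of a cluster $F$ were hot, then (F3), applied to the sample each member shares with the center, would give

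$$
\log e_F(x)\ge\tfrac12K_1K_2(t-r\delta^2)=2HK_1K_2 .
$$

This contradicts (S.5).

Call a sample *crowded* if it lies in more than $K_1$ hot bags. Every bag $g$ has fewer than $K_2$ distinct crowded samples. Otherwise, choosing $K_1$ hot bags other than $g$ for each of $K_2$ such samples would produce a cluster whose members are all hot.

Call a bag *tight* if it is hot and not $c$-settled. Since $x\in\mathcal K$, a tight bag has $Y_g(x)=t$, and some completion raises $Y_g$ by more than $2K_2r\delta^2$. By (F4), more than $2K_2$ of its samples have a variable in $V(x)$. More than $K_2$ of these samples are not crowded.

At most $k/2$ samples have a variable in $V(x)$, and an uncrowded sample lies in at most $K_1$ tight bags. Double counting gives

$$
\#\{\text{tight bags}\}\le\frac{K_1}{K_2}\cdot\frac k2\le\frac{\delta k}2. \tag{S.6}
$$

**Step 4: The minimizer is integral.** Suppose that $k>0$. Let $U'$ be the subspace of $U(x)$ orthogonal to $a_g$ for every bag that is not $a$-settled, and to $\nabla Y_g(x)$ for every tight bag. Since $\gamma/(1+\gamma)=2\delta$, Lemma S2, (S.1) and (S.6) give

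$$
\dim U'\ge2\delta d-\frac{\delta k}2\ge\frac{\delta k}2. \tag{S.7}
$$

Let $u\in U'$. For small $|\epsilon|$, the point $x+\epsilon u$ lies in $\mathcal K$, for the following reasons.

* Settled bags of either kind remain settled, by (F1).
* The remaining equalities $\langle a_g,x-x^0\rangle=0$ are preserved.
* For a tight bag, concavity gives $Y_g(x+\epsilon u)\le Y_g(x)=t$.
* Every other bag that is not $c$-settled has $Y_g(x)<t$.

By minimality, the Hessian of $\Psi$ at $x$ is nonnegative on $U'$. On the coordinates $V(x)$, this Hessian equals $\Sigma-\Gamma$, where

$$
\Sigma=\sum_Fe_F(x)\,\pi_F\pi_F^\top,\qquad\pi_{Fv}=\omega_{Fv}\phi_v'(x_v),
$$

and $\Gamma$ is diagonal with

$$
\Gamma_{vv}=2\delta^3\sum_Fe_F(x)\,\omega_{Fv}+\frac2{|V|}>0 .
$$

Thus $u^\top\Sigma u\ge u^\top\Gamma u$ on $U'$. By the min–max principle, the positive semidefinite matrix $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ has at least $\dim U'$ eigenvalues that are at least $1$. Its trace is therefore at least $\dim U'$.

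On the other hand, $\omega_{Fv}^2\le\omega_{Fv}$ gives

$$
\Sigma_{vv}\le\delta^4\sum_Fe_F(x)\,\omega_{Fv}<\frac\delta2\,\Gamma_{vv}.
$$

The trace is then less than $\delta k/2$, contradicting (S.7). Hence $x$ is integral.

**Step 5: The error bound.** Since $x\in\mathcal K$ is its own completion, every bag satisfies

$$
\langle a_g,x-x^0\rangle\le(1+\gamma)N\tau_q(g),\qquad Y_g(x)\le t+2K_2r\delta^2 .
$$

For integral $x$, we have $Y_g(x)=\delta^2\langle c_g,x-x^0\rangle-\delta^3\langle c_g,x\rangle$ and $\langle c_g,x\rangle\le rN$. Using (S.4) and $\tau_q(g)\le1$,

$$
\mathcal R_A(g)-\mathcal R_q(g)-\frac{\tau_q(g)}r\le\gamma+\Big(\frac{4H}{r\delta^2N}+\frac1N\Big)+\frac{2K_2}N+\delta .
$$

By $\delta\le1/8$, the definition of $\delta$, and (S.3), the four terms are at most $8\delta/3$, $\delta$, $7\delta/3$ and $\delta$. Their sum is less than $8\delta$. ∎

### C.2 Proof of Theorem 1

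Fix an enumeration of $\mathcal Z$. Replace each $L_i$ by the first $Z_i\in\mathcal Z$ with $Z_i\le L_i\le Z_i+\xi$. This map is measurable and preserves exchangeability. Let $h$ and $g$ be the multisets of $Z_1,\dots,Z_n$ and $Z_1,\dots,Z_N$. Apply Theorem 3 to the rule $q$ of Lemma S1, and let $\hat\lambda=A_s(h)$ for a uniform seed $s$.

*Efficiency.* Every $\lambda$ feasible for CRC has $S_h(\lambda)\le n\hat R_n(\lambda)\le N\alpha$, so $\hat\lambda\le\lambda$ by property 1 of Lemma S1. If no parameter is feasible, CRC returns $\lambda_m$, and there is nothing to prove.

*Part (a).* For every $h'\prec g$ we have $M_{h'}\le M_g$. Property 2 therefore gives $\tau_q(g)\le M_g/N+\eta$. By property 3 and Theorem 3,

$$
\mathcal R_A(g)\le\Big(1+\frac1r\Big)\frac{M_g}N+6\eta+\rho .
$$

Moreover, $M_g/N\le\max\{\alpha,\min_\lambda\hat R_{n+1}(\lambda)\}$. By (3.1), the risk is at most $\mathbb E[\mathcal R_A(g)]+\xi$, which proves (a). Corollary 1 is this bound at level $\alpha'$.

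*Part (b).* Let $R(\lambda)=\mathbb E[L_1(\lambda)]$ and $\Delta=\max_\lambda|\hat R_n(\lambda)-R(\lambda)|$. Hoeffding's lemma gives $\mathbb E\Delta\le\sqrt{\log(2m)/(2n)}\le\eta$. Since $\min_\lambda R(\lambda)\le\alpha$, we have $M_h/N\le\alpha+\Delta$. By property 2,

$$
\hat R_n(\hat\lambda)\le\frac{n\hat R_n(\hat\lambda)+1}N\le\frac{S_h(\hat\lambda)+n\xi+1}N\le\alpha+\Delta+\xi+2\eta .
$$

By independence, the risk equals $\mathbb E[R(\hat\lambda)]$, which is at most $\alpha+2\,\mathbb E\Delta+\xi+2\eta\le\alpha+\xi+4\eta$. ∎

### C.3 Proof of Theorem 2

Let $k=\lfloor N\alpha\rfloor$, so that $1\le k\le N/2$. Each exchangeable law below is a uniformly random ordering of a bag.

*Part (a).* Let $z_2$ have loss $1$ at $\lambda_2$ only. All losses then vanish at $\lambda_m$. On the sample $[k-1,k-1]$, CRC selects $\lambda_1$. On each sample $[k-1+l,k-1-l]$, it selects $\lambda_1$ or $\lambda_2$. An $\alpha$-efficient selector thus satisfies the hypotheses of Lemma S3 with $i=j=k-1$. Some bag has risk at least

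$$
\frac{k+(k-1)/r}N\ge\Big(1+\frac1r\Big)\alpha-\frac3N .
$$

In parts (b) and (c), let $z_2$ have loss $1$ at every parameter except $\lambda_1$. The second hypothesis of Lemma S3 then holds automatically.

*Part (b).* If the selector chooses $\lambda_1$ on the sample $[0,2k-1]$, Lemma S3 gives a bag with risk at least $2k/N$. Otherwise the bag $[0,2k]$ has risk $2k/N$. In either case the bag has the form $[i,j]$ with $i+j=2k$, so $\min_\lambda\hat R_{n+1}(\lambda)\le k/N\le\alpha$. Finally, $2k/N\ge2\alpha-2/N$.

*Part (c).* Fix $0<\beta<\alpha$, and sample $z_1,z_2,z_0$ independently with probabilities $\beta,\beta,1-2\beta$. The probability that some seed fails to select $\lambda_1$ is at most $r\,\mathbb P(\hat\lambda_n\ne\lambda_1)\to0$. By the law of large numbers, for large $n$ there are samples $[i_n,j_n]$, with $i_n/n\to\beta$ and $j_n/n\to\beta$, on which every seed selects $\lambda_1$.

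Lemma S3 gives bags with risk at least $(1+1/r)\beta-o(1)$. For large $n$ they satisfy $\hat R_{n+1}(\lambda_m)\le j_n/N\le\alpha$. Letting $\beta\uparrow\alpha$ completes the proof. ∎

**Distinct observations.** Attach to each observation a tag in $\mathbb N$ that the selector can read but that does not affect the loss. Given a set of tags, realize $[i,j]$ by assigning $z_1$ to the $i$ smallest tags, $z_2$ to the next $j$, and $z_0$ to the rest.

Color each $n$-element set of tags by the table of selections over all $(i,j)$ and all seeds. There are finitely many colors, so Ramsey's theorem gives $N$ tags all of whose $n$-element subsets have the same color. Deleting a point from a bag realized on these tags leaves a sample realized in the same way, and its selections depend only on $(i,j)$. The proofs of (a) and (b) therefore apply unchanged.

**Lipschitz losses.** On $\Lambda=[0,1]$, give $z_1$ the loss $\min\{1,(2-3\lambda)_+\}$ and $z_2$ the loss $\min\{1,3\lambda,3-3\lambda\}$. Both are $3$-Lipschitz and vanish at $1$. CRC selects $0$ on $[k-1,k-1]$ and at most $2/3$ on each $[k-1+l,k-1-l]$. The loss of $z_1$ is $1$ on $[0,1/3]$, and that of $z_2$ is $1$ on $[1/3,2/3]$. The proofs of Lemma S3 and part (a) apply with "selects $\lambda_1$" read as "selects a point of $[0,1/3]$".

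### C.4 Proof of Proposition 2

Since risks lie in $[0,1]$, we may assume that the quantities in parentheses in the statement are at most $1$.

*Part (a).* Round each loss down to $\{0,1/N,\dots,n/N\}$, so that $\xi=1/N$. A rounded vector is determined by at most $J$ change positions and $J+1$ values. Hence $T\le m^JN^{J+1}$, and (3.2) gives the result.

*Part (b).* Let $\zeta=(K\log N/N)^{1/4}$. Cover $[0,1]$ by $\lceil K/\zeta\rceil$ closed intervals of length at most $\zeta/K$. Let $\Lambda'$ consist of the least point of $\Lambda$ in each interval that meets $\Lambda$. Every $\lambda\in\Lambda$ then has some $\lambda'\le\lambda$ in $\Lambda'$ with $|L(\lambda)-L(\lambda')|\le\zeta$ for all losses $L$.

Apply Theorem 1 for unrestricted losses on $\Lambda'$ at level $\alpha+\zeta$. If $\lambda$ is feasible for CRC at level $\alpha$, then $\lambda'$ is feasible at level $\alpha+\zeta$. If no $\lambda$ is feasible, CRC returns $\max\Lambda$. The resulting selector is therefore $\alpha$-efficient on $\Lambda$.

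Also $\min_{\Lambda'}\hat R_{n+1}\le\min_\Lambda\hat R_{n+1}+\zeta$ and $|\Lambda'|\le2K/\zeta$. The total remainder is at most

$$
2\zeta+C\Big(\frac{2K\log N}{\zeta N}\Big)^{1/3}=(2+2^{1/3}C)\,\zeta .\qquad∎
$$

### C.5 Proof of Proposition 3

Let $\Lambda$ consist of the pairs $(h,j)$, where $h$ is a sample and $1\le j\le Q$. Let $q_h$ be uniform on the $Q$ pairs with first coordinate $h$. Draw independent uniform labels $\sigma(h,z)\in\{1,\dots,Q\}$, and set

$$
\ell(z,(h,j))=\mathbf 1\{h_z=0,\ \sigma(h,z)=j\}.
$$

For every realization of the labels, $\tau_q\equiv0$ and $\mathcal R_q\le1/Q$.

Fix a deterministic selector $A$ supported by $q$. A bag of $N$ distinct points has $\mathcal R_A(g)=1$ with probability $Q^{-N}$. These events are independent across such bags, because different bags use different labels. They depend on $A$ only through its values on the $\binom Tn$ samples without repeated points.

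By a union bound, the probability that some selector avoids all these events is at most

$$
Q^{\binom Tn}\exp\Big\{-Q^{-N}\binom TN\Big\}=\exp\Big\{\binom Tn\Big(\log Q-\frac{T-n}{NQ^N}\Big)\Big\}<1 .
$$

Some realization of the labels therefore has the stated property. ∎
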